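# On noncommutativity and readout variance in quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network that ends by measuring $m$ qubits has only $k=2^m$ outputs, which can keep its prediction variance above the quantum Cramér–Rao bound. We ask how fast this gap closes when the input consists of many copies of a full-rank labeled state. The best readout that is separable across the copies loses a fraction of order $k^{-2}$ of the Fisher information, exactly the classical rounding error. If the state commutes with its derivative, no readout does better. We prove that in every other case an entangling circuit makes the loss exponentially small in $k$. The exponent lies between two explicit quantities, of Wigner–Yanase and Kubo–Mori type. For depolarized pure states they coincide, and the optimal loss is $\Theta(kq^k)$, where $q<1$ is the ratio of the two eigenvalues of the state.

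## I. Introduction

In regression on quantum data, a circuit acts on a labeled state $\rho_\alpha$, some $m$ qubits are measured, and a number is assigned to each of the $k=2^m$ outcomes [1, 2]. Kardashin and Antipin [1] showed that a small $m$, typical of quantum convolutional networks, raises the variance of the prediction. They traced this to the number of distinct eigenvalues of the measured observable.

In the two models solved in [1], a mixture of commuting states and a family of pure states in a real plane, three eigenvalues are enough. For a large noisy input, however, the ideal observable has far more than $k$ eigenvalues. The obvious remedy is to round it to $k$ values. *Can a circuit do substantially better than rounding?*

The rates known to us all describe rounding. For classical data, the optimal loss of Fisher information is of order $k^{-2}$ [3]. For the temperature of a Gibbs state, Lloyd–Max rounding of the energy is optimal among all $k$-outcome measurements, and two outcomes retain a fraction $2/\pi$ when the energy is Gaussian [4]. The same fraction appears in binned homodyne detection [5]. The optimization of a circuit preceding a fixed detector is studied in [6], with explicit solutions for pure and for classically mixed states. Dimension-dependent numbers of outcomes that suffice for exact optimality are given in [7]. We know of no earlier optimal rate for noncommuting mixed states.

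Here we take the input to be $N\gg1$ copies of a full-rank state. Its entropy is proportional to $N$, so no subspace of small dimension carries appreciable weight. Nevertheless, any amount of noncommutativity between the state and its derivative reduces the number of measured qubits needed for a loss $\epsilon$ from about $\frac12\log_2(1/\epsilon)$ to about $\log_2\ln(1/\epsilon)$. The gain requires entangling the copies. With unrestricted readout, by contrast, entangling them is useless for a single parameter [8].

Section II defines the loss, and Section III recasts it as an approximation problem. Section IV states the results and outlines the arguments. Section V lists what remains open. Complete proofs are in the Appendices.

## II. Problem statement

Let $\rho_\alpha$ be a smooth family of $n$-qubit states, and put $d=2^n$. At a label $\alpha_0$, assume that $\rho=\rho_{\alpha_0}$ has full rank and that $\dot\rho=\partial_\alpha\rho_\alpha|_{\alpha_0}\ne0$. The symmetric logarithmic derivative $L$ solves $2\dot\rho=L\rho+\rho L$, and $I_q=\operatorname{Tr}\rho L^2$ is the quantum Fisher information.

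A *readout* is a POVM $\mathbf E=\{E_i\}_{i=1}^k$ on $\rho_\alpha^{\otimes N}$ together with real values $\lambda_i$. Write $p_i$ for the outcome probabilities and $I_c(\mathbf E)=\sum_i\dot p_i^2/p_i$. The output $M$ obeys [1, 8]

$$\frac{\Delta^2M}{|\partial_\alpha\langle M\rangle|^2}\ \ge\ \frac1{I_c(\mathbf E)}\ \ge\ \frac1{NI_q},\tag{1}$$

and the best choice of the $\lambda_i$ makes the first inequality tight at $\alpha_0$. The cost of having only $k$ outcomes is therefore described by the *loss*

$$\delta_{k,N}=1-\sup_{\mathbf E}\frac{I_c(\mathbf E)}{NI_q},\qquad \delta_k=\lim_{N\to\infty}\delta_{k,N}.\tag{2}$$

We compare it with the Lloyd–Max error of a standard normal variable $G$ [9],

$$D_k=\min_{\lambda_1,\dots,\lambda_k}\mathbb E\min_i(G-\lambda_i)^2\ \sim\ \frac{\sqrt3\,\pi}{2k^2}.\tag{3}$$

Positive constants $c,C$ may depend on the family, but not on $k$ or $N$.

## III. Methods

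Put $\varrho=\rho^{\otimes N}$ and $S=L/\sqrt{I_q}$. For a single-copy operator $O$, let $O_N=N^{-1/2}\sum_jO^{(j)}$. The *error* of a readout is

$$\mathcal E=\sum_i\big\|E_i^{1/2}(S_N-\lambda_i)\varrho^{1/2}\big\|_2^2=1-\frac{2\sum_i\lambda_i\dot p_i}{\sqrt{NI_q}}+\sum_i\lambda_i^2p_i,\tag{4}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Its minimum over the $\lambda_i$ is $1-I_c/(NI_q)$. This is the known relation between lost information and Ozawa's error [10]. For an observable $M$ with $k$ eigenvalues, $\mathcal E=\|(M-S_N)\varrho^{1/2}\|_2^2$.

Write $\rho=\sum_a\nu_a|a\rangle\langle a|$. For real $\omega$, let $S_\omega$ be the part of $S$ formed by the entries $S_{ab}$ with $\ln(\nu_a/\nu_b)=\omega$. The weights

$$\mu_\omega=\sum_{|\ln(\nu_a/\nu_b)|=\omega}\nu_a|S_{ab}|^2,\qquad\omega\ge0,\tag{5}$$

form a probability distribution on finitely many *frequencies*. We have $\mu_0=1$ exactly when $[\rho,\dot\rho]=0$.

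As in local asymptotic normality [11], many copies behave like a Gaussian system. Take a classical variable $y\sim\mathcal N(0,\mu_0)$, and a bosonic mode $a_\omega$ for each $\omega>0$ with $\mu_\omega>0$. Define

$$H=\sum_{\omega>0}\omega\,a_\omega^\dagger a_\omega,\qquad \tau=\frac{e^{-H}}{\operatorname{Tr}e^{-H}},\qquad X=\sum_{\omega>0}\kappa_\omega(a_\omega+a_\omega^\dagger),\tag{6}$$

with $\kappa_\omega^2=\mu_\omega\tanh(\omega/2)$. A readout of this system has effects $E_i(y)$, values $\lambda_i$ independent of $y$, and error

$$\hat{\mathcal E}=\mathbb E_y\sum_{i=1}^k\big\|E_i(y)^{1/2}(y+X-\lambda_i)\tau^{1/2}\big\|_2^2.\tag{7}$$

**Lemma 1.** *The limit in (2) exists and equals the infimum of (7). If $\rho\ne\mathbb 1/d$ and $k=2^m$, the same limit is attained by applying a unitary to the input and measuring $m$ of its qubits.*

The proof is in Appendix A. Thus the two architectures of [1], with and without Naimark's extension, have the same limiting loss unless $\rho$ is maximally mixed.

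## IV. Results

### A. Separable readouts and commuting states

Call a readout *separable* if every $E_i$ is a sum of tensor products of positive single-copy operators. This includes all adaptive single-copy measurements followed by classical processing.

**Theorem 1.** *For every family and every $k$, the smallest loss of a separable readout tends to $D_k$ as $N\to\infty$. If $[\rho,\dot\rho]=0$, then also $\delta_k=D_k$.*

The second statement is essentially the result of [4]. The first, proved in Appendix B, shows that the rounding error persists for noncommuting states as long as the readout is separable.

### B. Noncommuting states

Define

$$r=\sum_{\omega\ge0}\frac{\mu_\omega}{\cosh(\omega/2)},\qquad V=\mu_0+\sum_{\omega>0}\frac{2\kappa_\omega^2}{\omega},\qquad K=\sum_{\omega>0}2\omega\kappa_\omega^2,$$

$$\gamma_-=2\operatorname{arcosh}(1/r),\qquad \gamma_+=\sqrt{K/V}.\tag{8}$$

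Here $r=\operatorname{Tr}\rho^{1/2}S\rho^{1/2}S$, so $1-r$ is the Wigner–Yanase skew information of $S$ [12]. The numbers $V$ and $K$ are the Kubo–Mori variances of $S$ and $i[\ln\rho,S]$. Both exponents are positive when $[\rho,\dot\rho]\neq0$.

**Theorem 2.** *If $[\rho,\dot\rho]\ne0$, then $\delta_k<D_k$ for every $k\ge2$, and*

$$e^{-\gamma_+k-o(k)}\ \le\ \delta_k\ \le\ Ck^3e^{-\gamma_-k}.\tag{9}$$

The observable giving the upper bound is explicit. Its eigenvalues are the zeros of the Hermite polynomial $He_k$ multiplied by $\sqrt{\tanh(\gamma_-/2)}$. Let $Q$ round to the nearest of these points, and let $f\ge0$ be a comb with a narrow tooth of suitable weight at each of them. Define a unitary $U$ by polar decomposition, and set

$$f(S_N)^{1/2}\varrho=U\,\big|f(S_N)^{1/2}\varrho\big|,\qquad M=U^\dagger Q(S_N)\,U.\tag{10}$$

The role of $U$ is to reshape the distribution of $S_N$ into the comb, after which rounding costs almost nothing. Multiplication by $f(S_N)^{1/2}$ would do this, but it is not unitary. By Uhlmann's argument [13], it acts almost like a unitary whenever a purifying system can hardly detect it. That system sees $S_N$ only through the correlation $r<1$, which blurs the teeth.

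Appendix C makes this quantitative. It uses the fact that a blurred Gauss–Hermite comb is exponentially close to a Gaussian, an idea known from constellation design [14].

For the lower bound (Appendix D), we construct low-energy wave packets localized near a prescribed value of $y+X$. An accurate readout must have some $\lambda_i$ near each packet, and this forces a minimal density of the $\lambda_i$. A similar link between localization and sampling density appears in [15].

The two exponents are close for well-conditioned states. If all frequencies are at most $\Omega$, Taylor expansion of (8) gives $\gamma_+/\gamma_-\le1+\Omega^2/96+O(\Omega^4)$ as $\Omega\to0$.

#### 1. Number of measured qubits

Let $m(\epsilon)$ be the least $m$ with $\delta_{2^m}\le\epsilon$. For commuting states, and likewise for separable readouts, Theorem 1 gives $\frac12\log_2(1/\epsilon)+O(1)$. For noncommuting states, Theorem 2 gives

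$$\log_2\frac{\ln(1/\epsilon)}{\gamma_+}-o(1)\ \le\ m(\epsilon)\ \le\ \log_2\frac{\ln(1/\epsilon)}{\gamma_-}+1+o(1).$$

#### 2. A range of labels

In regression, one observable has to serve many labels. The observable (10) does so over any fixed number of standard deviations of the prediction.

**Corollary.** *Let $[\rho,\dot\rho]\ne0$ and fix $R>0$. For all large $k$, all $N\ge N_0(k,R)$, and all $|\alpha-\alpha_0|\le R/\sqrt N$, the observable (10) in the state $\rho_\alpha^{\otimes N}$ satisfies*

$$\frac{\Delta^2M}{|\partial_\alpha\langle M\rangle|^2}\ \le\ \frac{1+e^{-\gamma_-k+C_R\sqrt k}}{NI_q(\rho_\alpha)}.$$

### C. Depolarized pure states

Consider any family of pure states, such as the ground states studied in [1], under depolarizing noise of fixed strength $0<\varepsilon<1$:

$$\rho_\alpha=(1-\varepsilon)|\psi_\alpha\rangle\langle\psi_\alpha|+\varepsilon\,\mathbb 1/d.$$

The operator $S$ only connects $|\psi_{\alpha_0}\rangle$ to its orthogonal complement. Hence there is a single frequency $\omega$, with $e^{-\omega}=\varepsilon/[\varepsilon+(1-\varepsilon)d]$. In this case $\gamma_-=\gamma_+=\omega$, and we can also determine the power of $k$.

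**Theorem 3.** *Suppose that $\mu_\omega=1$ for some $\omega>0$, and put $q=e^{-\omega}$. There is $c(q)>0$ such that, for all $k\ge2$,*

$$c(q)\,k\,q^k\ \le\ \delta_k\ \le\ \big[k(1-q)+2q\big]q^{k-1}.\tag{11}$$

Each additional measured qubit thus roughly squares the loss, whereas under rounding it divides the loss by about four. The upper bound uses a quadrature truncated to $k$ Fock levels, a standard way to discretize an oscillator [16]. The lower bound shows that no measurement improves on it by more than a constant factor. Both are proved in Appendix E.

### D. Convex combination of states

For $\rho_\alpha=\alpha\rho^{(1)}+(1-\alpha)\rho^{(2)}$ we have $[\rho,\dot\rho]=[\rho^{(2)},\rho^{(1)}]$. The model of [1] has $\rho^{(2)}=\mathbb 1/d$, so its loss is $D_k$. Every full-rank mixture of noncommuting states has an exponentially small loss instead.

For example, take $\rho^{(1)}=|0\rangle\langle0|$ and $\rho^{(2)}=|+\rangle\langle+|$. At $\alpha_0=1/2$, Theorem 3 applies with $q=3-2\sqrt2$:

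| Measured qubits $m$ | Best separable loss $D_k$ [9] | Upper bound (11) on $\delta_k$ |
|---|---|---|
| 1 | 0.363 | 0.344 |
| 2 | 0.117 | 0.0185 |
| 3 | 0.0345 | $3.1\times10^{-5}$ |
| 4 | 0.0095 | $4.5\times10^{-11}$ |

By (3), a separable readout needs about 18 output bits to match the last entry. At $\alpha_0=1/4$ there is also a commuting part, with $\mu_0=2/5$, and (8) gives $\gamma_-\approx1.520$ and $\gamma_+\approx1.555$.

## V. Conclusion

For many copies of a full-rank state, the cost of measuring few qubits is decided by one commutator. If $[\rho,\dot\rho]=0$, it is the classical rounding error. Otherwise it is exponentially small in the number of outcomes, although every separable readout still pays the rounding error.

With several frequencies, we have only confined the decay exponent to $[\gamma_-,\gamma_+]$, and its exact value remains open. Our results take $N\to\infty$ before $k\to\infty$, and they concern labels within $O(N^{-1/2})$ of a reference value. We also place no limit on circuit depth. It would be useful to know how much of the gain a convolutional circuit can realize.

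## Appendix A: The Gaussian limit

### 1. Tools

Put $Z=\rho^{-1/2}S\rho^{1/2}$. Then

$$S_N\varrho^{1/2}=\varrho^{1/2}Z_N,\qquad\operatorname{Tr}\rho Z=0,\qquad\operatorname{Tr}\rho ZZ^\dagger=1.\tag{A1}$$

On Hermitian operators we use the inner product

$$\langle A,B\rangle_*=\operatorname{Tr}\varrho^{1/2}A\varrho^{1/2}B,\qquad\text{for which}\quad\|A\|_*^2\le\operatorname{Tr}\varrho A^2.\tag{A2}$$

The quantum central limit theorem (see [17]) states that, for operators $O^a$ of zero mean,

$$\operatorname{Tr}\varrho\,e^{O^1_N}\cdots e^{O^j_N}\to\exp\Big(\tfrac12\sum_a\operatorname{Tr}\rho(O^a)^2+\sum_{a<b}\operatorname{Tr}\rho\,O^aO^b\Big).$$

Expanding the single-copy factor to second order shows that the convergence is locally uniform in the $O^a$, so it may be differentiated. In particular, moments converge to sums over pairings, and

$$\lim_N\operatorname{Tr}\varrho\,(Z_NZ_N^\dagger)^l\le(2l\|Z\|^2)^l.\tag{A3}$$

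The substitution $S_0\to y$, $S_\omega\to\kappa_\omega a_\omega$, $S_{-\omega}\to\kappa_\omega a_\omega^\dagger$ (for $\omega>0$) preserves first and second moments. Therefore the expectation of any fixed product of the $(S_\omega)_N$, and of exponentials of their linear combinations, converges to its value in the Gaussian system.

Let $\mathcal M$ be the von Neumann algebra of bounded operator-valued functions of $y$. It is generated by the $e^{iv}$, where $v$ runs over Hermitian linear combinations of $y,a_\omega,a^\dagger_\omega$. It acts by left and right multiplication on the space $\mathcal L$ of square-integrable functions of $y$ with Hilbert–Schmidt values. These two actions are each other's commutants [18].

### 2. Proof of Lemma 1

Write $\hat\delta$ for the infimum of (7).

*Lower limit.* Take readouts $(\mathbf E^N,\lambda^N)$ whose errors tend to $\liminf\delta_{k,N}$ along a subsequence. For a noncommutative polynomial $P$ in the $S_\omega$, let $P[N]$ and $\hat P$ be its values on $N$ copies and in the Gaussian system. By a diagonal argument, we may assume that $\lambda_i^N\to\lambda_i\in[-\infty,\infty]$ and that all the numbers

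$$\operatorname{Tr}\varrho\,P[N]^\dagger E_i^NP'[N]$$

converge. The limits are positive forms whose sum is the inner product on the dense subspace $\mathcal D=\{\hat P\tau^{1/2}\}$ of $\mathcal L$. They therefore define positive operators $\hat E_i$ on $\mathcal L$ that sum to the identity.

Right multiplication by $(S_\omega)_N$ commutes with left multiplication by $E_i^N$. It sends $P[N]\varrho^{1/2}$ to $e^{\omega/2}(PS_\omega)[N]\varrho^{1/2}$, and the same formula holds in the Gaussian system. Hence

$$\langle\xi v,\hat E_i\xi'\rangle=\langle\xi,\hat E_i(\xi'v)\rangle,\qquad\xi,\xi'\in\mathcal D.$$

The subspace $\mathcal D$ is invariant under right multiplication by $v$ and consists of analytic vectors, so it is a core. Thus $\hat E_i$ commutes with right multiplication by every $e^{iv}$, and it is left multiplication by an element of $\mathcal M$.

For finite $\lambda_i$, the $i$th term of (4) converges to that of (7). For infinite $\lambda_i$, the bound $|\lambda_i^N|\sqrt{p_i}\le1+\sqrt{\mathcal E}$ gives $p_i\to0$. Since $\tau$ is faithful, $\hat E_i=0$ and this outcome can be dropped. Therefore $\hat\delta\le\liminf\delta_{k,N}$.

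*Upper limit.* A column of operators $W=(W_1,\dots,W_k)^{T}$ with $\|W\|\le1$ defines a POVM: take the effects $W_i^\dagger W_i$ and add $\mathbb 1-W^\dagger W$ to the first.

Fix a readout of the Gaussian system. By Kaplansky's density theorem [18], the column $(E_i^{1/2})$ is a strong limit of contractive columns whose entries are finite linear combinations of the $e^{iv}$. Choose such a $W$ with error arbitrarily close to that of the readout.

The corresponding columns $W[N]$ are bounded uniformly in $N$. With $\vartheta(x)=\min(1,x^{-1/2})$, the column $W[N]\,\vartheta(W[N]^\dagger W[N])$ is a contraction. Approximating $\vartheta$ uniformly by polynomials shows that its error converges to that of $W\vartheta(W^\dagger W)=W$. Thus $\limsup\delta_{k,N}\le\hat\delta$, with values $\lambda_i$ independent of $N$.

*Removing the auxiliary qubits.* If $\rho\ne\mathbb 1/d$, a typical projector $\Pi$ of $\varrho$ has rank at most $d^N/k$ for large $N$, and $\operatorname{Tr}\varrho(\mathbb 1-\Pi)\to0$. By (A1)–(A3),

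$$\|(\mathbb 1-\Pi)S_N\varrho^{1/2}\|_2^2=\langle\mathbb 1-\Pi,Z_NZ_N^\dagger\rangle_*\to0.$$

So the limiting error depends only on the operators $\Pi E_i\Pi$. On the range of $\Pi$, the map $\psi\mapsto\sum_i(\Pi E_i\Pi)^{1/2}\psi\otimes|i\rangle$ is an isometry into $\mathbb C^{d^N/k}\otimes\mathbb C^k$. Extend it to a unitary and measure the last factor. ∎

## Appendix B: Separable readouts

We prove Theorem 1. Measuring $S$ on each copy and rounding $S_N$ is separable, and its error tends to $D_k$ by the central limit theorem. If $\mu_0=1$, the Gaussian system is classical and Lemma 1 gives $\delta_k=D_k$. It remains to bound the error of separable readouts from below.

Refine such a readout into nonzero product effects $E_x=\bigotimes_jE_{x,j}$, and draw $x$ with probability $\operatorname{Tr}\varrho E_x$. Put

$$\sigma_{x,j}=\frac{\rho^{1/2}E_{x,j}\rho^{1/2}}{\operatorname{Tr}\rho E_{x,j}},\quad\ell_j=\operatorname{Re}\operatorname{Tr}\sigma_{x,j}Z,\quad\xi=\frac1{\sqrt N}\sum_j\ell_j,\quad v=\frac1N\sum_j\ell_j^2.$$

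The states $\sigma_x=\bigotimes_j\sigma_{x,j}$ average to $\varrho$, and $|\ell_j|\le\|Z\|$. By Cauchy–Schwarz, $v\le\operatorname{Tr}\sigma_xB$ with $B=N^{-1}\sum_j(ZZ^\dagger)^{(j)}$. Jensen's inequality and (A1) give

$$\mathbb E(v-1)_+^2\le\operatorname{Tr}\varrho(B-\mathbb 1)^2=O(1/N),\qquad\mathbb E\xi^4\le\operatorname{Tr}\varrho\Big(\frac{Z_N+Z_N^\dagger}2\Big)^4=O(1).\tag{B1}$$

Since the $E_x$ sum to the identity, for each real $u$ we have

$$1=\operatorname{Tr}\Big(\rho+\frac{iu\dot\rho}{\sqrt{NI_q}}\Big)^{\otimes N}=\mathbb E\prod_j\Big(1+\frac{iu\ell_j}{\sqrt N}\Big)=\mathbb E\,e^{iu\xi+u^2v/2}+o(1).$$

Let $\zeta=\xi+\sqrt{(1-v)_+}\,G$, with $G$ an independent standard normal variable. The last identity and (B1) imply $\mathbb Ee^{iu\zeta}\to e^{-u^2/2}$. The fourth moments of $\zeta$ are bounded, so $\zeta$ converges to a standard normal variable in quadratic Wasserstein distance.

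If $\lambda$ denotes the output of the readout, then (4) becomes

$$\mathcal E=1-2\,\mathbb E\lambda\xi+\mathbb E\lambda^2=1-\mathbb E\zeta^2+\mathbb E(\zeta-\lambda)^2.$$

Because $\lambda$ takes at most $k$ values, the right-hand side is at least $D_k-o(1)$. ∎

## Appendix C: Readouts with exponentially small loss

### 1. From a comb to a unitary

**Lemma 2.** *Let $f\ge0$ vanish at distance greater than $\eta$ from $\{\lambda_i\}$, let $Q$ round to the nearest $\lambda_i$, and put $\chi=\|f(S_N)-\mathbb 1\|_*$. For every integer $l\ge1$, the observable (10) satisfies*

$$\sqrt{\mathcal E}\le\eta\sqrt{1+\chi}+\chi\max_i|\lambda_i|+\chi^{1-1/l}\Big[(4+2\chi)\,\|(Z_NZ_N^\dagger)^l\|_*\Big]^{1/(2l)}.$$

*Proof.* Put $F=f(S_N)^{1/2}$, $\Gamma=(U-F)\varrho^{1/2}$ and $Y=\varrho^{-1/2}|F\varrho|\varrho^{-1/2}\ge0$. Then $Y\varrho Y=\varrho^{1/2}F^2\varrho^{1/2}$ and

$$\|\Gamma\|_2^2=1+\operatorname{Tr}\varrho F^2-2\operatorname{Tr}|F\varrho|=\operatorname{Tr}\varrho(Y-\mathbb 1)^2.$$

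By (A2),

$$\|\Gamma\|_2^2\le\operatorname{Tr}\varrho(Y-\mathbb 1)^2(Y+\mathbb 1)=\langle F^2-\mathbb 1,Y-\mathbb 1\rangle_*\le\chi\|\Gamma\|_2,$$

so $\|\Gamma\|_2\le\chi$. Next, (A1) gives

$$U(M-S_N)\varrho^{1/2}=\big(Q(S_N)-S_N\big)F\varrho^{1/2}+Q(S_N)\Gamma-\Gamma Z_N.$$

The first two terms have norms at most $\eta\sqrt{1+\chi}$ and $\chi\max_i|\lambda_i|$. For the third, Hölder's inequality in the eigenbasis of an operator $B\ge0$ gives

$$\operatorname{Tr}\Gamma^\dagger\Gamma B\le(\operatorname{Tr}\Gamma^\dagger\Gamma)^{1-1/l}(\operatorname{Tr}\Gamma^\dagger\Gamma B^l)^{1/l}.\tag{C1}$$

Since $\Gamma^\dagger\Gamma\le2\varrho^{1/2}(\mathbb 1+F^2)\varrho^{1/2}$, the last trace is at most $(4+2\chi)\|B^l\|_*$. Take $B=Z_NZ_N^\dagger$. ∎

### 2. Choice of the comb

Put $q=e^{-\gamma_-}$ and $t=(1-q)/(1+q)$, so that $r=2\sqrt q/(1+q)$. Let $\varphi$ be the standard normal density and $h_j=He_j/\sqrt{j!}$. Let $(x_i,w_i)$ be the nodes and weights of the $k$-point Gauss rule for $\varphi$. We use the following classical facts [19]:

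- The weights are positive and $|x_i|\le2\sqrt k$.
- The rule is exact up to degree $2k-1$, and it never overestimates an even moment.
- For all $j$ and $x$, $|h_j(x)|\le e^{x^2/4}$.

Set $\lambda_i=\sqrt t\,x_i$. For a continuous probability density $b_\eta$ supported in $[-\eta,\eta]$, define $f$ by

$$f(\sqrt t\,x)\,\varphi(x)=\sum_iw_i\,b_\eta(x-x_i).$$

**Lemma 3.** *For this comb, $\lim_{\eta\to0}\lim_{N\to\infty}\chi^2\le Ck^2q^k$.*

*Proof.* Let $\Pi_s$ be the spectral projectors of $S$. The numbers $\operatorname{Tr}\rho^{1/2}\Pi_s\rho^{1/2}\Pi_{s'}$ form a distribution of pairs $(s,s')$ with zero means, unit variances and correlation $r$. If $(\xi,\xi')$ is the normalized sum of $N$ independent such pairs, then

$$\chi^2=\mathbb E\,(f(\xi)-1)(f(\xi')-1).$$

As $N\to\infty$, the pair becomes Gaussian. By Mehler's formula, the limiting density of $(x,x')=(\xi,\xi')/\sqrt t$ is

$$\frac1{2\pi}e^{-(x^2+x'^2-2rxx')/(2t)}=(1-q)\varphi(x)\varphi(x')\Big[\sum_jq^{j/2}h_j(x)h_j(x')\Big]^2.$$

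With the signed measure $\sigma=\sum_iw_i\delta_{x_i}-\varphi\,dx$, the double limit therefore equals

$$(1-q)\sum_{j,j'}q^{(j+j')/2}\Big(\int h_jh_{j'}\,d\sigma\Big)^2.\tag{C2}$$

The terms with $j+j'<2k$ vanish. For the others, take $\theta=1-1/(4k)$ and note that

$$\sum_iw_ie^{x_i^2/2}\le\sqrt e\sum_iw_ie^{\theta x_i^2/2}\le\sqrt{e/(1-\theta)}=2\sqrt{ek}.$$

Hence $\int|h_jh_{j'}|\,d|\sigma|\le5\sqrt k$, which also justifies the termwise integration. So (C2) is at most $25k\sum_{j\ge2k}(j+1)q^{j/2}\le Ck^2q^k$. ∎

*Upper bound in Theorem 2.* Apply Lemma 2 with $l=k$. By (A3), $\limsup_N\|(Z_NZ_N^\dagger)^k\|_*^{1/(2k)}\le C\sqrt k$. Choose $\eta\le q^{k/2}$ so small that $\lim_N\chi\le Ckq^{k/2}$. Each of the three terms in Lemma 2 is then at most $Ck^{3/2}q^{k/2}$ in the limit, and

$$\limsup_N\|(M-S_N)\varrho^{1/2}\|_2^2\le Ck^3e^{-\gamma_-k}.\tag{C3}$$

This proves the bound. ∎

### 3. Proof of the Corollary

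Let $S^\alpha$ be the normalized logarithmic derivative at $\alpha$. Minimizing a quadratic function gives

$$1-\frac{|\partial_\alpha\langle M\rangle|^2}{NI_q(\rho_\alpha)\,\Delta^2M}=\min_{a,b\in\mathbb R}\operatorname{Tr}\rho_\alpha^{\otimes N}(aM+b-S_N^\alpha)^2.$$

In the stated range of labels, $S_N^\alpha-S_N$ has variance $O(1/N)$. It is thus enough to bound $\operatorname{Tr}\rho_\alpha^{\otimes N}(M-S_N)^2=\operatorname{Tr}\Gamma^\dagger\Gamma B$, where now

$$\Gamma=(M-S_N)\varrho^{1/2},\qquad B=(\rho^{-1/2}\rho_\alpha\rho^{-1/2})^{\otimes N}.$$

Each factor of $B$ is $\mathbb 1+O(R/\sqrt N)$ and has mean one in $\rho$. Hence $\limsup_N\operatorname{Tr}\varrho B^{2l}\le e^{C_Rl^2}$, uniformly in $\alpha$. Since $(M-S_N)^2\le8k+2S_N^2$, (A2) gives $\operatorname{Tr}\Gamma^\dagger\Gamma B^l\le Cke^{C_Rl^2}$ for large $N$. Insert this and (C3) into (C1), with $l=\lceil\sqrt k\rceil$. ∎

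### 4. Strict improvement for every $k\ge2$

In the Gaussian system, $\hat S=y+X$ is standard normal. If $Q$ is the Lloyd–Max quantizer, then $A=Q(\hat S)$ has error $D_k$. Replace $A$ by $e^{iuB}Ae^{-iuB}$ with Hermitian $B\in\mathcal M$. The derivative of the error at $u=0$ is

$$i\,\mathbb E_y\operatorname{Tr}B\big([A^2,\tau]-[A,\hat S\tau+\tau\hat S]\big).$$

In the position representation, the operator in parentheses has the kernel

$$\big(Q(s)-Q(s')\big)\big(Q(s)+Q(s')-s-s'\big)\,\tau(\mathbf x,\mathbf x'),$$

where $s,s'$ are the values of $\hat S$ at $\mathbf x,\mathbf x'$. The thermal kernel is strictly positive, $X\ne0$, and $Q$ is not constant. So the derivative is nonzero for some $B$, and Lemma 1 gives $\delta_k<D_k$. ∎

## Appendix D: The lower bound in Theorem 2

Suppose that a readout of the Gaussian system has $\hat{\mathcal E}\le e^{-T}$. We show that $k\ge(1-o(1))T/\gamma_+$ as $T\to\infty$. By Lemma 1, this proves the lower bound in (9).

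Fix $0<\theta<1$ and a compact interval $J\subset(-\sqrt{2\theta V},\sqrt{2\theta V})$. For $s\in\sqrt T\,J$, put

$$P(s)=\sqrt{(2\theta T-s^2/V)/K}.$$

We claim that, uniformly in $s$ and in the readout,

$$\min_i|s-\lambda_i|\le(1+o(1))\frac{\pi}{2P(s)}.\tag{D1}$$

*Fixing the classical variable.* Let $T_0=\mu_0s^2/(2V^2)$. The event $|y-\mu_0s/V|\le1$ has probability at least $e^{-T_0-O(\sqrt T)}$. It therefore contains a point $y$ at which the sum in (7) is

$$\epsilon_y^2\le e^{-T+T_0+O(\sqrt T)}.$$

Fix this $y$ and write $X'=X+y-s$.

*A wave packet.* Let $|\beta\rangle$ be the coherent state with amplitudes $\beta_\omega=\kappa_\omega(s-y)/[\omega(V-\mu_0)]$. In this state $X'$ is centered normal with variance $\sum_\omega\kappa_\omega^2$. Call its density $\phi$. With $P=P(s)$, define

$$\psi_0=\int_{-1}^1\cos(\pi u/2)\,e^{iuPX'}|\beta\rangle\,du.$$

As $P\to\infty$, Plancherel's theorem and dominated convergence give

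$$P\|\psi_0\|^2\to2\pi\phi(0),\qquad P^3\|X'\psi_0\|^2\to2\pi\phi(0)\,\frac{\pi^2}4.\tag{D2}$$

*Its energy.* Up to a phase, $e^{iuPX'}|\beta\rangle$ is the coherent state with amplitudes $\beta_\omega+iuP\kappa_\omega$. For $|u|\le1$, its mean energy is

$$\frac{(s-y)^2}{2(V-\mu_0)}+\frac{u^2P^2K}{2}\le\theta T-T_0+O(\sqrt T).$$

Put $\theta'=(1+\theta)/2$, and let $\Pi$ project onto $H\le\theta'T-T_0$. In a coherent state, $H$ is a fixed linear combination of independent Poisson variables. Their means here are $O(T)$, so Chernoff's bound gives

$$\|(\mathbb 1+H)^{1/2}(\mathbb 1-\Pi)\psi_0\|\le e^{-cT}.$$

The operator $X(\mathbb 1+H)^{-1/2}$ is bounded and $|y-s|=O(\sqrt T)$. By (D2), the unit vector $\psi=\Pi\psi_0/\|\Pi\psi_0\|$ therefore satisfies

$$\|X'\psi\|\le(1+o(1))\frac\pi{2P},\qquad\|\tau^{-1/2}\psi\|^2\le Ce^{\theta'T-T_0}.$$

*Testing the readout.* The triangle inequality gives

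$$\min_i|s-\lambda_i|\le\Big(\sum_i\|E_i(y)^{1/2}(s-\lambda_i)\psi\|^2\Big)^{1/2}\le\|X'\psi\|+\epsilon_y\|\tau^{-1/2}\psi\|.$$

The last term is at most $e^{-(1-\theta')T/2+O(\sqrt T)}$. This proves (D1).

*Counting.* Divide $\sqrt T\,J$ into a fixed number of intervals. By (D1), an interval of length $\ell$ on which $P\ge P_0$ contains at least $(1-o(1))\ell P_0/\pi-2$ of the $\lambda_i$ in its interior. Let $T\to\infty$, refine the partition, and enlarge $J$. We obtain

$$\liminf\frac kT\ge\frac1\pi\int_{-\sqrt{2\theta V}}^{\sqrt{2\theta V}}\sqrt{\frac{2\theta-z^2/V}{K}}\,dz=\frac\theta{\gamma_+}.$$

Finally, let $\theta\to1$. ∎

## Appendix E: A single frequency

We prove Theorem 3 using Lemma 1. There is one mode and no classical variable. We have $\tau=(1-q)\sum_jq^j|j\rangle\langle j|$ and $X=\sqrt t\,x$, where $x=a+a^\dagger$ and $t=(1-q)/(1+q)$. Let $\Pi$ project onto $|0\rangle,\dots,|k-1\rangle$.

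### 1. Upper bound

Let $\lambda_*$ be an eigenvalue of smallest modulus of $\Pi X\Pi$ on the range of $\Pi$. Then $\lambda_*^2\le\|X|0\rangle\|^2\le1$. The observable $\Pi X\Pi+\lambda_*(\mathbb 1-\Pi)$ has $k$ eigenvalues, and its error is

$$(1-q)q^{k-1}kt+\sum_{j\ge k}(1-q)q^j\big[(2j+1)t+\lambda_*^2\big]=k(1-q)q^{k-1}+(1+\lambda_*^2)q^k.$$

### 2. Lower bound

**Lemma 4.** *For every real $z$ and every $\phi$ in the range of $\Pi$,*

$$\|\tau^{-1/2}\phi\|^2\le\frac{C(q)}{kq^k}\,\|(x-z)\phi\|^2.$$

*Proof.* Put $v=(x-z)\phi$ and $u_j=\langle k-1-j|\phi\rangle$. We must show that $\sum_jq^j|u_j|^2\le C\|v\|^2/k$.

The operators $x$ and $p=i(a^\dagger-a)$ have norm at most $2\sqrt k$ on the range of $\Pi$. Since $[x-z,p]=2i$, we have $\|\phi\|^2\le\|v\|\,\|p\phi\|$, and so

$$\|\phi\|\le2\sqrt k\,\|v\|.\tag{E1}$$

Let $\theta=q^{-1/4}$. If $|z|\ge(\theta+\theta^{-1})\sqrt k$, then $\|v\|\ge(\theta+\theta^{-1}-2)\sqrt k\,\|\phi\|$, which suffices.

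Otherwise, set $u_{-1}=u_{-2}=0$. For $0\le j<k$,

$$\langle k-j|v\rangle=\sqrt{k-j}\,u_j-zu_{j-1}+\sqrt{k-j+1}\,u_{j-2}.$$

Divide by $\sqrt k$ and use $1-\sqrt{1-j/k}\le j/k$ together with (E1):

$$\Big|u_j-\frac z{\sqrt k}u_{j-1}+u_{j-2}\Big|\le\frac{\|v\|}{\sqrt k}+\frac{2j}k\|\phi\|\le(1+4j)\frac{\|v\|}{\sqrt k}.$$

Both characteristic roots of this recurrence have modulus at most $\theta$, so its fundamental solution is bounded by $(j+1)\theta^j$. Hence $|u_j|\le4(j+1)^3\theta^j\|v\|/\sqrt k$. Since $q\theta^2<1$, the claim follows. ∎

Now take any readout, put $z_i=\lambda_i/\sqrt t$, and define

$$v=\prod_{j=1}^k(x-z_j)|0\rangle\ne0,\qquad\phi_i=\prod_{j\ne i}(x-z_j)|0\rangle.$$

Each $\phi_i$ lies in the range of $\Pi$, and $(X-\lambda_i)\phi_i=\sqrt t\,v$. By Lemma 4,

$$t\|v\|^2=\sum_i\|E_i^{1/2}(X-\lambda_i)\phi_i\|^2\le\hat{\mathcal E}\,\max_i\|\tau^{-1/2}\phi_i\|^2\le\hat{\mathcal E}\,\frac{C(q)}{kq^k}\|v\|^2.$$

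Thus $\hat{\mathcal E}\ge c(q)\,kq^k$. ∎

## References

[1] A. Kardashin and K. Antipin, On measurement-dependent variance in quantum neural networks, arXiv:2601.08029.

[2] A. Kardashin, Y. Balkybek, V. V. Palyulin, and K. Antipin, Phys. Rev. Research **7**, 013201 (2025).

[3] R. Cabral Farias and J.-M. Brossier, Optimal scalar quantization for parameter estimation, arXiv:1310.6945.

[4] K. V. Hovhannisyan et al., Optimal quantum thermometry with coarse-grained measurements, arXiv:2011.10513.

[5] B.-Y. Go et al., Quantum metrology under coarse-grained measurement, arXiv:2601.16106.

[6] S. Zhou, S. Michalakis, and T. Gefen, Optimal protocols for quantum metrology with noisy measurements, arXiv:2210.11393.

[7] K. Yamagata, Sufficient support size of measurements for quantum estimation, arXiv:2604.21323.

[8] S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. **72**, 3439 (1994).

[9] J. Max, IRE Trans. Inf. Theory **6**, 7 (1960); S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions* (Springer, 2000).

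[10] M. Ozawa, Phys. Rev. A **67**, 042105 (2003); X.-M. Lu and X. Wang, Phys. Rev. Lett. **126**, 120503 (2021).

[11] J. Kahn and M. Guţă, Commun. Math. Phys. **289**, 597 (2009).

[12] E. P. Wigner and M. M. Yanase, Proc. Natl. Acad. Sci. USA **49**, 910 (1963).

[13] A. Uhlmann, Rep. Math. Phys. **9**, 273 (1976).

[14] Y. Wu and S. Verdú, The impact of constellation cardinality on Gaussian channel capacity, Proc. 48th Allerton Conference (2010); F. Lacerda, J. M. Renes, and V. B. Scholz, Phys. Rev. A **95**, 062343 (2017).

[15] A. Kempf, Phys. Rev. Lett. **85**, 2873 (2000).

[16] J. C. Light, I. P. Hamilton, and J. V. Lill, J. Chem. Phys. **82**, 1400 (1985); A. Macridin, P. Spentzouris, J. Amundson, and R. Harnik, Phys. Rev. Lett. **121**, 110504 (2018).

[17] N. Giri and W. von Waldenfels, Z. Wahrscheinlichkeitstheorie verw. Gebiete **42**, 129 (1978).

[18] M. Takesaki, *Theory of Operator Algebras I* (Springer, 1979).

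[19] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975); J. Indritz, Proc. Amer. Math. Soc. **12**, 981 (1961).
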